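# Relations Between Guignard Type Constraint Qualifications for Abs-Normal NLPs and MPCCs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear program in abs-normal form, its reformulation with absolute value slacks, and their two counterpart MPCCs each carry a constraint qualification of Guignard type. Hegerhorst-Schultchen, Kirches and Steinbach proved four implications between these conditions and left the four converses open. We decide all of them. One converse is true: the slack reformulation preserves MPCC-GCQ. The other three are false. More precisely, the four conditions are instances of a single condition that depends on an explicit polyhedral cone. A converse holds for all problems with prescribed signature, active set and derivatives with respect to the absolute values if and only if two of these cones coincide. This can be tested by linear programming. We further show that one additional switching variable makes the four conditions equivalent, and that Abadie's kink qualification holds exactly when Guignard's holds in every abs-normal form of the constraints. Finally, we obtain B- and M-stationarity of local minimizers under an assumption strictly weaker than all four conditions.

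**Keywords:** abs-normal form, MPCCs, Guignard and Abadie constraint qualifications, slack variables, stationarity

**MSC:** 90C30, 90C33, 90C46

## 1 Introduction

We study constraint qualifications for the non-smooth problem

$$\min_t\ f(t)\quad\text{s.t.}\quad g(t)=0,\quad h(t)\ge0. \tag{NLP}$$

Here $t$ ranges over an open subset of $\mathbb R^n$, the objective is $C^1$, and the constraints are given in *abs-normal form* [7]. This means that there are $C^1$ functions $c_{\mathcal E},c_{\mathcal I},c_{\mathcal Z}$ with values in $\mathbb R^{m_1},\mathbb R^{m_2},\mathbb R^s$ such that

$$g(t)=c_{\mathcal E}(t,|z|),\qquad h(t)=c_{\mathcal I}(t,|z|),\qquad z=c_{\mathcal Z}(t,|z|), \tag{ANF}$$

where the $i$th component of $c_{\mathcal Z}$ depends only on $t$ and $|z_1|,\dots,|z_{i-1}|$. The last equation determines the *switching variables* $z=z(t)$ one after the other. The same pair $(g,h)$ has many abs-normal forms.

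Throughout, $F\subseteq\mathbb R^n$ is the feasible set, $\hat t\in F$ is fixed, and $\hat z=z(\hat t)$. All cones and constraint qualifications refer to this point or to its lifts.

**Definition 1.1 (Signature and Active Sets).** We set

$$\sigma=\operatorname{sign}(\hat z),\qquad \Sigma=\operatorname{diag}(\sigma),\qquad \alpha=\{i:\hat z_i=0\},\qquad \mathcal A=\{i:h_i(\hat t)=0\}.$$

**Definition 1.2 (Kink Data).** For $X\in\{\mathcal E,\mathcal I,\mathcal Z\}$ let $J_X=\partial_1c_X(\hat t,|\hat z|)$ and $B_X=\partial_2c_X(\hat t,|\hat z|)$. Thus $B_{\mathcal Z}$ is strictly lower triangular. The tuple $(\sigma,\mathcal A,B_{\mathcal E},B_{\mathcal I},B_{\mathcal Z})$ is called the *kink data*.

We write $[a]^\pm=\max(\pm a,0)$. The dual of a cone $K$ is $K^*=\{p:p^Tx\ge0\text{ for all }x\in K\}$, and its polar is $K^\circ=-K^*$. The *tangent cone* to a set at $\hat x$ consists of all limits of $(x_k-\hat x)/\tau_k$ with $x_k$ in the set and $\tau_k\searrow0$.

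### Literature

Optimality conditions in abs-normal form were developed by Griewank and Walther [8] and extended to constrained problems in [13]. The latter work uses Griewank's idea of replacing $h(t)\ge0$ by $h(t)=|w|$. Together with the counterpart mathematical programs with complementarity constraints (MPCCs), this gives four formulations, called (I-NLP), (E-NLP), (I-MPCC) and (E-MPCC) below. Their strong constraint qualifications are compared in [11], and the linear independence kink qualification is shown to be generic in [1].

The closest earlier work is that of Hegerhorst-Schultchen, Kirches and Steinbach [12]. They introduce Abadie's and Guignard's kink qualifications (AKQ and GKQ) and prove that the Abadie type conditions of the four formulations are equivalent. For Guignard type they prove

$$\begin{aligned}
&\text{MPCC-GCQ for (E-MPCC)}\ \Rightarrow\ \text{GKQ for (E-NLP)}\ \Rightarrow\ \text{GKQ for (I-NLP)},\\
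&\text{MPCC-GCQ for (E-MPCC)}\ \Rightarrow\ \text{MPCC-GCQ for (I-MPCC)}\ \Rightarrow\ \text{GKQ for (I-NLP)}.
\end{aligned}\tag{1.1}$$

They leave the four converses open and expect each to fail. We know of no later work that decides any of them. They also prove M-stationarity of local minimizers under AKQ, and B-stationarity under Guignard's condition for all branch problems.

For smooth problems, Guignard's condition [9] is the weakest constraint qualification, by a theorem of Gould and Tolle [6]. Its MPCC variant yields M-stationarity [3, 10] and has been extended to disjunctive programs [4, 5]. The general effect of auxiliary variables on stationarity and qualification conditions is studied in [2].

### Contributions

Our main result replaces the implications (1.1) by equivalences. Each of the four conditions is equivalent to a condition $G(P)$ for a polyhedral cone $P$ that is read off from the kink data (Theorem 4.3). The two MPCCs have the same cone, so one of the open converses is true (Theorem 3.3). The other three are false, and we determine exactly the kink data for which each of them is valid (Theorem 4.5).

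We then examine the choice of formulation. No other slack function preserves GKQ at all feasible slack values (Proposition 4.7), but a single extra switching variable turns all of (1.1) into equivalences (Theorem 4.8). AKQ is equivalent to GKQ in every abs-normal form, and we find the sharp number of switching variables needed to detect its failure (Theorem 4.9). Finally, we weaken the hypotheses of both stationarity theorems of [12] (Theorem 5.2).

### Structure

Section 2 expresses the kink qualifications of the two abs-normal formulations through piecewise linear functions on $\mathbb R^n$. Section 3 does the same for the counterpart MPCCs. Section 4 compares the resulting conditions and contains the main theorems. Section 5 treats stationarity, and Section 6 concludes.

## 2 Formulations With and Without Slacks

In this section we describe the cones of both abs-normal formulations as lifts of two cones in the space of the variable $t$.

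### 2.1 General Abs-Normal NLPs

Treating $z$ as a variable, we obtain

$$\min_{t,z}\ f(t)\quad\text{s.t.}\quad c_{\mathcal E}(t,|z|)=0,\quad c_{\mathcal I}(t,|z|)\ge0,\quad c_{\mathcal Z}(t,|z|)=z. \tag{I-NLP}$$

**Definition 2.1 (AKQ and GKQ, see [12]).** Let $\mathcal T_{\rm abs}$ be the tangent cone to the feasible set of (I-NLP) at $(\hat t,\hat z)$. Let $\mathcal T^{\rm lin}_{\rm abs}$ be the set of all $(d,\delta z)$ with

$$J_{\mathcal E}d+B_{\mathcal E}\delta\zeta=0,\qquad (J_{\mathcal I}d+B_{\mathcal I}\delta\zeta)_i\ge0\ \ (i\in\mathcal A),\qquad J_{\mathcal Z}d+B_{\mathcal Z}\delta\zeta=\delta z, \tag{2.1}$$

where $\delta\zeta_i=|\delta z_i|$ for $i\in\alpha$ and $\delta\zeta_i=\sigma_i\delta z_i$ otherwise. *AKQ* means $\mathcal T_{\rm abs}=\mathcal T^{\rm lin}_{\rm abs}$, and *GKQ* means $\mathcal T_{\rm abs}^*=(\mathcal T^{\rm lin}_{\rm abs})^*$.

Suppose that $\tau_k\searrow0$ and $(t_k-\hat t)/\tau_k\to d$. By induction over the components of $z$, the corresponding difference quotients of $z$, $|z|$, $g$ and $h$ converge. Their limits $z'(d)$, $\zeta(d)$, $g'(d)$ and $h'(d)$ are uniquely determined by

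$$\begin{aligned}
z'(d)&=J_{\mathcal Z}d+B_{\mathcal Z}\zeta(d),&\qquad \zeta(d)&=\Sigma z'(d)+\kappa(d),\\
g'(d)&=J_{\mathcal E}d+B_{\mathcal E}\zeta(d),& h'(d)&=J_{\mathcal I}d+B_{\mathcal I}\zeta(d).
\end{aligned}\tag{2.2}$$

Here $\kappa_i(d)=|z_i'(d)|$ for $i\in\alpha$, and $\kappa_i(d)=0$ otherwise.

**Definition 2.2 (Reduced Cones and Admissible Functions).** Let $T$ be the tangent cone to $F$ at $\hat t$, and let

$$L=\{d\in\mathbb R^n:\ g'(d)=0,\ h_i'(d)\ge0\text{ for }i\in\mathcal A\}.$$

The *reduced Guignard kink qualification (RGKQ)* means $T^*=L^*$. A real function $\varphi$ defined on $L$ is *admissible* if

$$\varphi\ge0\text{ on }T\quad\Longrightarrow\quad\varphi\ge0\text{ on }L.$$

Convergence of the difference quotients gives $T\subseteq L$. Both cones depend only on $(g,h)$, and not on the abs-normal form.

**Lemma 2.3.**

(a) The pointwise minimum of finitely many admissible functions is admissible.

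(b) For each $d\in L$ let $\Phi(d)\subseteq\mathbb R^N$ be finite and nonempty, and let $\Phi(T)$ and $\Phi(L)$ be the corresponding unions. Then $\Phi(T)^*=\Phi(L)^*$ if and only if $\varphi_p(d)=\min_{x\in\Phi(d)}p^Tx$ is admissible for every $p\in\mathbb R^N$.

*Proof.* (a) If the minimum is nonnegative on $T$, then each of the functions is nonnegative on $T$, and hence on $L$.

(b) We have $p\in\Phi(T)^*$ if and only if $\varphi_p\ge0$ on $T$, and likewise for $L$. The inclusion $\Phi(L)^*\subseteq\Phi(T)^*$ follows from $T\subseteq L$. ∎

Let $V$ be the vector space spanned by the linear functions on $\mathbb R^n$ and the components of $z'$.

**Lemma 2.4 (Cones and Kink Qualifications for (I-NLP)).** We have

$$\mathcal T_{\rm abs}=\{(d,z'(d)):d\in T\},\qquad \mathcal T^{\rm lin}_{\rm abs}=\{(d,z'(d)):d\in L\}.$$

AKQ holds if and only if $T=L$. GKQ holds if and only if every function in $V$ is admissible. In particular, GKQ implies RGKQ.

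*Proof.* The feasible set of (I-NLP) is the graph of $z(\cdot)$ over $F$, so the first formula follows from the convergence of the difference quotients. By triangularity, the last equation in (2.1) has the unique solution $\delta z=z'(d)$, and then $\delta\zeta=\zeta(d)$. This gives the second formula and the statement on AKQ. The remaining claims follow from Lemma 2.3(b). ∎

### 2.2 Abs-Normal NLPs with Absolute Value Slacks

The slack reformulation is

$$\begin{aligned}
\min_{t,w,z,z^w}\ f(t)\quad\text{s.t.}\quad &c_{\mathcal E}(t,|z|)=0,\quad c_{\mathcal I}(t,|z|)-|z^w|=0,\\
&c_{\mathcal Z}(t,|z|)=z,\quad w=z^w.
\end{aligned}\tag{E-NLP}$$

It is an instance of (I-NLP) with variables $(t,w)$ and switching variables $(z,z^w)$, so Section 2.1 applies to it.

Fix any $\hat w$ with $|\hat w|=h(\hat t)$, and let $T_e$ and $L_e$ be the reduced cones of (E-NLP) at $(\hat t,\hat w)$. Let $\mathcal S$ be the set of diagonal matrices $S$ with diagonal entries $\pm1$ and $\hat w=Sh(\hat t)$. Define

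$$\Omega(d)=\{Sh'(d):S\in\mathcal S\},\qquad \Lambda=\{\lambda\in\mathbb R^{m_2}:\lambda_i\ge0\text{ for }i\in\mathcal A\}.$$

The lifting of tangent vectors in the next proof is the one used in [12, Theorem 2.15].

**Lemma 2.5 (Cones and GKQ for (E-NLP)).** We have

$$T_e=\{(d,\omega):d\in T,\ \omega\in\Omega(d)\},\qquad L_e=\{(d,\omega):d\in L,\ \omega\in\Omega(d)\}.$$

GKQ holds for (E-NLP) if and only if $\ell-\lambda^Th'$ is admissible for all $\ell\in V$ and $\lambda\in\Lambda$.

*Proof.* A pair $(d,\omega)$ lies in $L_e$ if and only if

$$g'(d)=0,\qquad h_i'(d)=|\omega_i|\ \ (i\in\mathcal A),\qquad h_i'(d)=\operatorname{sign}(\hat w_i)\,\omega_i\ \ (i\notin\mathcal A).$$

This is the formula for $L_e$. Every $(d,\omega)\in T_e$ lies in $L_e$ and has $d\in T$. Conversely, let $d\in T$ be generated by $t_k\in F$, and let $S\in\mathcal S$. Then the points $(t_k,Sh(t_k))$ are feasible and generate $(d,Sh'(d))$. This proves the formula for $T_e$.

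For $p\in\mathbb R^{m_2}$ and $d\in L$, the inequalities $h_i'(d)\ge0$, $i\in\mathcal A$, give

$$\min_{\omega\in\Omega(d)}p^T\omega=-\lambda(p)^Th'(d),\qquad
\lambda_i(p)=\begin{cases}|p_i|,&i\in\mathcal A,\\-\operatorname{sign}(\hat w_i)\,p_i,&i\notin\mathcal A.\end{cases}\tag{2.3}$$

The range of $p\mapsto\lambda(p)$ is $\Lambda$. By Lemma 2.4, the tangent and linearized cones of (E-NLP) are $\Phi(T)$ and $\Phi(L)$ with

$$\Phi(d)=\{(d,\omega,z'(d),\omega):\omega\in\Omega(d)\}.$$

Linear functionals evaluated on these vectors give exactly the expressions $\ell(d)+p^T\omega$ with $\ell\in V$ and $p\in\mathbb R^{m_2}$. Now apply (2.3) and Lemma 2.3(b). ∎

## 3 Counterpart MPCCs

We now derive the analogous description for the two MPCCs and decide the first open converse.

### 3.1 Counterpart MPCC of the General Problem

Splitting $z$ into its positive and negative parts gives

$$\begin{aligned}
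\min_{t,u,v}\ f(t)\quad\text{s.t.}\quad&c_{\mathcal E}(t,u+v)=0,\quad c_{\mathcal I}(t,u+v)\ge0,\\
&c_{\mathcal Z}(t,u+v)=u-v,\quad 0\le u\perp v\ge0.
\end{aligned}\tag{I-MPCC}$$

The point of interest is $(\hat t,\hat u,\hat v)=(\hat t,[\hat z]^+,[\hat z]^-)$.

**Definition 3.1 (MPCC-ACQ and MPCC-GCQ, see [3, 12]).** Let $\mathcal T_{\rm mpcc}$ be the tangent cone to the feasible set of (I-MPCC). Let $\mathcal T^{\rm lin}_{\rm mpcc}$ consist of all $(d,\delta u,\delta v)$ that satisfy the three relations (2.1) with $\delta z=\delta u-\delta v$ and $\delta\zeta=\delta u+\delta v$, together with

$$\delta v_i=0\ \ (\sigma_i=1),\qquad \delta u_i=0\ \ (\sigma_i=-1),\qquad 0\le\delta u_i\perp\delta v_i\ge0\ \ (\sigma_i=0). \tag{3.1}$$

*MPCC-ACQ* means that these two cones are equal, and *MPCC-GCQ* means that their duals are equal.

Set

$$W=\{\ell+b^T\kappa:\ \ell\in V,\ b\in\mathbb R^s\}.$$

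By (2.2), this space is spanned by the linear functions and the components of $z'$ and $\zeta$. It contains the components of $h'$. The parametrization in the next lemma is essentially the homeomorphism of [12, Lemma 3.5].

**Lemma 3.2 (Cones and MPCC-GCQ for (I-MPCC)).** Let

$$\Psi(d)=\Big(d,\ \tfrac12\big(\zeta(d)+z'(d)\big),\ \tfrac12\big(\zeta(d)-z'(d)\big)\Big).$$

Then $\mathcal T_{\rm mpcc}=\Psi(T)$ and $\mathcal T^{\rm lin}_{\rm mpcc}=\Psi(L)$. MPCC-GCQ holds if and only if every function in $W$ is admissible.

*Proof.* The feasible points of (I-MPCC) are $\big(t,\frac12(|z(t)|+z(t)),\frac12(|z(t)|-z(t))\big)$ with $t\in F$. Taking difference quotients gives the first formula.

With $\delta z=\delta u-\delta v$, the conditions (3.1) say precisely that $\delta u_i+\delta v_i$ equals $|\delta z_i|$ for $i\in\alpha$ and $\sigma_i\delta z_i$ otherwise. Hence the second formula follows from Lemma 2.4. The last claim is Lemma 2.3(b). ∎

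### 3.2 Counterpart MPCC of the Problem with Slacks

Let (E-MPCC) be the result of applying the same construction to (E-NLP). Thus $z^w$ and $|z^w|$ are also replaced by $u^w-v^w$ and $u^w+v^w$, where $0\le u^w\perp v^w\ge0$.

**Theorem 3.3 (MPCC-GCQ for (I-MPCC) ⟺ MPCC-GCQ for (E-MPCC)).** For every choice of $\hat w$, MPCC-GCQ holds for (E-MPCC) if and only if it holds for (I-MPCC).

*Proof.* For $(d,\omega)\in L_e$, the directional derivatives of $z^w$ and $|z^w|$ are $\omega$ and $h'(d)$. Apply Lemma 3.2 to (E-NLP) and use Lemma 2.5. Up to the order of coordinates, the tangent and linearized cones of (E-MPCC) are then $\Phi(T)$ and $\Phi(L)$, where

$$\Phi(d)=\Big\{\Big(\Psi(d),\ \omega,\ \tfrac12\big(h'(d)+\omega\big),\ \tfrac12\big(h'(d)-\omega\big)\Big):\ \omega\in\Omega(d)\Big\}.$$

A linear functional evaluated on these vectors has the form $\varphi(d)+p^T\omega$ with $\varphi\in W$. By (2.3), its minimum over $\Phi(d)$ is $\varphi(d)-\lambda(p)^Th'(d)$, which is again a function in $W$. Conversely, every $\varphi\in W$ occurs with $p=0$.

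By Lemma 2.3(b), MPCC-GCQ for (E-MPCC) therefore holds if and only if every function in $W$ is admissible. Lemma 3.2 completes the proof. ∎

From now on we speak of MPCC-GCQ without naming the formulation.

## 4 Kink Qualifications and MPCC-GCQ

In this section we bring the conditions into a common form, determine when they coincide, and study their dependence on the abs-normal form.

### 4.1 A Common Form of the Guignard Type Conditions

Let $\mathbb R^\alpha_+=\{y\in\mathbb R^s:y\ge0,\ y_i=0\text{ for }i\notin\alpha\}$.

**Definition 4.1 (Condition $G(P)$ and Gap Cones).** For a closed convex cone $P\subseteq\mathbb R^\alpha_+$, *condition $G(P)$* is the inclusion

$$\mathcal T^{\rm lin}_{\rm mpcc}\subseteq\operatorname{cl}\Big(\operatorname{conv}\mathcal T_{\rm mpcc}-\{(0,y,y):y\in P\}\Big).$$

The *gap cones* of the kink data are

$$\begin{aligned}
P_{\rm abs}&=\{y\in\mathbb R^\alpha_+:\ B_{\mathcal Z}y=0,\ B_{\mathcal E}y=0\},\\
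P_{\text{e-abs}}&=\{y\in P_{\rm abs}:\ (B_{\mathcal I}y)_i\ge0\text{ for }i\in\mathcal A,\ \ (B_{\mathcal I}y)_i=0\text{ for }i\notin\mathcal A\},\\
P_{\rm mpcc}&=\{0\}.
\end{aligned}$$

Condition $G(P)$ becomes weaker as $P$ grows, and $P_{\rm mpcc}\subseteq P_{\text{e-abs}}\subseteq P_{\rm abs}$.

**Lemma 4.2.**

(a) $G(P)$ holds if and only if $\ell+b^T\kappa$ is admissible for all $\ell\in V$ and $b\in P^\circ$.

(b) Let $Q\subseteq\mathbb R^s$ be a polyhedral convex cone and $P=Q^\circ\cap\mathbb R^\alpha_+$. Then $G(P)$ holds if and only if $\ell+q^T\kappa$ is admissible for all $\ell\in V$ and $q\in Q$.

*Proof.* (a) The right-hand side $C$ of the inclusion $G(P)$ is a closed convex cone. By the bipolar theorem, $G(P)$ holds if and only if every functional in $C^*$ is nonnegative on $\Psi(L)$.

Write a functional as $(a,b+p,b-p)$ with $a\in\mathbb R^n$ and $b,p\in\mathbb R^s$. Its value at $-(0,y,y)$ is $-2b^Ty$, and its value at $\Psi(d)$ is

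$$a^Td+(p+\Sigma b)^Tz'(d)+b^T\kappa(d).$$

So it lies in $C^*$ if and only if $b\in P^\circ$ and this function is nonnegative on $T$. For fixed $b$, the sum of the first two terms ranges over all of $V$. This proves (a).

(b) Necessity follows from (a) and $Q\subseteq P^\circ$. For sufficiency, let $\ell\in V$ and $b\in P^\circ$. Polyhedral duality gives $P^\circ=Q+(\mathbb R^\alpha_+)^\circ$. Hence $b=q+r$ with $q\in Q$ and $r_i\le0$ for $i\in\alpha$. For these indices $r_i|z_i'|=\min(r_iz_i',-r_iz_i')$, and for all others $\kappa_i=0$. Therefore

$$\ell+b^T\kappa=\min_{\epsilon\in\{-1,1\}^\alpha}\Big[\Big(\ell+\sum_{i\in\alpha}\epsilon_ir_iz_i'\Big)+q^T\kappa\Big].$$

Each function in square brackets is admissible by assumption. By Lemma 2.3(a), so is their minimum, and $G(P)$ follows from (a). ∎

**Theorem 4.3 (Exact Form of the Guignard Type Conditions).** At every feasible point of an abs-normal NLP, and for every choice of $\hat w$,

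$$\begin{aligned}
\text{GKQ for (I-NLP)}&\iff G(P_{\rm abs}),\\
\text{GKQ for (E-NLP)}&\iff G(P_{\text{e-abs}}),\\
\text{MPCC-GCQ for (I-MPCC)}\iff\text{MPCC-GCQ for (E-MPCC)}&\iff G(P_{\rm mpcc}).
\end{aligned}$$

*Proof.* The last line follows from Theorem 3.3, Lemma 3.2 and Lemma 4.2(a).

By (2.2), the components of the three mappings

$$B_{\mathcal Z}\kappa,\qquad B_{\mathcal E}\kappa-g',\qquad B_{\mathcal I}\kappa-h'$$

belong to $V$. Consider a vector

$$q=B_{\mathcal Z}^T\nu+B_{\mathcal E}^T\mu-B_{\mathcal I}^T\lambda. \tag{4.1}$$

Then $q^T\kappa-\mu^Tg'+\lambda^Th'\in V$. Since $g'$ vanishes on $L$, we obtain

$$V+q^T\kappa=V-\lambda^Th'\quad\text{as sets of functions on }L. \tag{4.2}$$

Let $Q_0$ be the set of vectors (4.1) with $\nu,\mu$ arbitrary and $\lambda=0$. Let $Q_1$ be the corresponding set with $\lambda\in\Lambda$. Both are polyhedral convex cones, and

$$Q_0^\circ\cap\mathbb R^\alpha_+=P_{\rm abs},\qquad Q_1^\circ\cap\mathbb R^\alpha_+=P_{\text{e-abs}}.$$

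By (4.2) and Lemma 2.4, GKQ for (I-NLP) holds if and only if $\ell+q^T\kappa$ is admissible for all $\ell\in V$ and $q\in Q_0$. By (4.2) and Lemma 2.5, GKQ for (E-NLP) is the same statement with $Q_1$. Lemma 4.2(b) now gives the first two lines. ∎

The implications (1.1) thus reflect the inclusions between the gap cones.

### 4.2 The Converse Implications

The next lemma shows that every vector in $P_{\rm abs}$ is detected by some problem in two variables. We assume $m_1\ge1$. This can always be arranged by adding the equation $0=0$, which changes none of the cones.

**Lemma 4.4.** Let kink data with $m_1\ge1$ and a vector $y\in P_{\rm abs}$ be given. There is an abs-normal NLP with $n=2$ and with these kink data at $\hat t=0$ such that, for every closed convex cone $P\subseteq\mathbb R^\alpha_+$,

$$G(P)\text{ holds}\iff y\in P.$$

One component of $c_{\mathcal E}$ is quadratic, and all other components of $c_{\mathcal E},c_{\mathcal I},c_{\mathcal Z}$ are affine.

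*Proof.* Put $\eta=B_{\mathcal I}y$. Let $\gamma_i=0$ for $i\in\mathcal A$ and $\gamma_i=1$ otherwise, and let $e_1\in\mathbb R^{m_1}$ be the first unit vector. Define

$$\begin{aligned}
c_{\mathcal Z}(t,\xi)&=\sigma+t_1y+B_{\mathcal Z}(\xi-|\sigma|),\\
c_{\mathcal E}(t,\xi)&=(t_2^2-t_1^2)e_1+B_{\mathcal E}(\xi-|\sigma|),\\
c_{\mathcal I}(t,\xi)&=\gamma+t_2[\eta]^-+B_{\mathcal I}(\xi-|\sigma|).
\end{aligned}$$

The vectors $\sigma$ and $y\ge0$ have disjoint supports, so $|\sigma+t_1y|=|\sigma|+|t_1|y$. Since $B_{\mathcal Z}y=0$, the unique solution of the switching equation is $z(t)=\sigma+t_1y$. Using $B_{\mathcal E}y=0$, we find

$$g(t)=(t_2^2-t_1^2)e_1,\qquad h(t)=\gamma+(t_2-|t_1|)[\eta]^-+|t_1|[\eta]^+.$$

Thus $\hat t=0$ is feasible and has the prescribed kink data. Moreover,

$$L=\begin{cases}\mathbb R^2&\text{if }\eta_i\ge0\text{ for all }i\in\mathcal A,\\ \{d:d_2\ge|d_1|\}&\text{otherwise,}\end{cases}\qquad T=L\cap\{d:|d_1|=|d_2|\}.$$

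In both cases $L=\operatorname{conv}T$ and $(0,1)\in L$. The space $V$ consists of the linear functions, and $b^T\kappa(d)=(b^Ty)|d_1|$.

Suppose that $y\in P$. For $b\in P^\circ$ we have $b^Ty\le0$, so every function $\ell+b^T\kappa$ with $\ell\in V$ is concave. If it is nonnegative on $T$, then it is nonnegative on $\operatorname{conv}T=L$. By Lemma 4.2(a), $G(P)$ holds.

Suppose that $y\notin P$. By separation there is $b\in P^\circ$ with $b^Ty=1$. The function $-d_2+b^T\kappa(d)=|d_1|-d_2$ is nonnegative on $T$ and negative at $(0,1)$. Hence $G(P)$ fails. ∎

**Theorem 4.5 (Exact Criteria for the Converses).** Fix kink data with $m_1\ge1$. Each implication in the table holds for all abs-normal NLPs with these kink data if and only if the criterion next to it is satisfied.

| Implication | Criterion |
|---|---|
| GKQ for (I-NLP) ⟹ GKQ for (E-NLP) | $P_{\rm abs}=P_{\text{e-abs}}$ |
| GKQ for (E-NLP) ⟹ MPCC-GCQ for (E-MPCC) | $P_{\text{e-abs}}=\{0\}$ |
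| GKQ for (I-NLP) ⟹ MPCC-GCQ for (I-MPCC) | $P_{\rm abs}=\{0\}$ |

Whenever a criterion fails, there is a counterexample with $n=2$. The three criteria can be decided by at most $2m_2+2$ linear programs in $|\alpha|$ variables.

*Proof.* By Theorem 4.3, each implication reads $G(P')\Rightarrow G(P)$ for two gap cones $P\subseteq P'$. It holds if $P=P'$. Otherwise, Lemma 4.4 with $y\in P'\setminus P$ gives a counterexample.

A gap cone is $\{0\}$ if and only if it contains no $y$ with $\sum_iy_i=1$. This accounts for two linear programs. Further, $P_{\rm abs}=P_{\text{e-abs}}$ if and only if the at most $2m_2$ additional linear inequalities defining $P_{\text{e-abs}}$ are valid on the polytope $\{y\in P_{\rm abs}:\sum_iy_i=1\}$. ∎

No weaker assumption on the kink data can therefore ensure a converse. For an individual problem the criteria are sufficient but need not be necessary, since AKQ implies all four conditions.

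**Example 4.6 (Three Converses Fail).** Let $n=2$, $\hat t=0$, $z=t_1$ and $g(t)=t_2^2-t_1^2$. Then $P_{\rm abs}=[0,\infty)$. The following two problems are the ones of Lemma 4.4 for $y=1$.

(a) For $h(t)=t_2-|z|$ we have $P_{\text{e-abs}}=\{0\}$. GKQ holds for (I-NLP), while GKQ for (E-NLP) and MPCC-GCQ fail.

(b) For $h(t)=|z|$ we have $P_{\text{e-abs}}=[0,\infty)$. GKQ holds for (I-NLP) and (E-NLP), while MPCC-GCQ fails.

The sizes $n=2$ and $s=1$ are minimal. If $s=0$, all gap cones are trivial. If $n=1$, the closed cones $T$ and $L$ are convex, so RGKQ already implies AKQ.

In Example 4.6(a) the slack vanishes on the whole feasible set. The loss of GKQ is thus not caused by the ambiguous sign of $w$. Nor can it be avoided by replacing $|w|$ with another function.

**Proposition 4.7 (No Slack Function Preserves GKQ at All Slack Values).** Let $\rho:\mathbb R^k\to[0,\infty)$ be surjective and have an abs-normal form. There are a problem with one inequality that satisfies GKQ at $\hat t=0$, and a point $\hat w$ with $\rho(\hat w)=h(0)$, such that the system

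$$g(t)=0,\qquad h(t)-\rho(w)=0$$

violates GKQ at $(0,\hat w)$ in every abs-normal form.

*Proof.* The function $\rho$ is locally Lipschitz and not constant. By Rademacher's theorem, it is therefore differentiable at some $\hat w$ with gradient $p\ne0$. This point is not a minimizer, so $\rho(\hat w)>0$.

Take $z=t_1$, $g(t)=t_2^2-t_1^2$ and $h(t)=\rho(\hat w)+|z|$. Then $V$ consists of the linear functions and $\operatorname{conv}T=\mathbb R^2$, so GKQ holds.

Tangent vectors $(d,\omega)$ of the reformulated system satisfy $p^T\omega=|d_1|=|d_2|$. Hence the linear function $p^T\omega-d_2$ is nonnegative on them. It is negative at $d=(0,1)$, $\omega=0$, which lies in the reduced linearized cone. So RGKQ fails for the reformulated system, and Lemma 2.4 gives the claim. ∎

### 4.3 Dependence on the Abs-Normal Form

We may append switching variables that do not occur in $c_{\mathcal E}$ or $c_{\mathcal I}$. This leaves $g$ and $h$ unchanged. The *completion* of an abs-normal form is obtained by appending

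$$z_{s+1}=1+|z_1|+\dots+|z_s|.$$

**Theorem 4.8 (Equivalence After Completion).** At every feasible point, each of the four conditions in (1.1) for the completed form is equivalent to MPCC-GCQ for the original form.

*Proof.* The new switching variable is never active. The new row of $B_{\mathcal Z}y=0$ reads $y_1+\dots+y_s=0$, so all gap cones of the completion are $\{0\}$. By Theorem 4.3, its four conditions are equivalent.

Since $z'_{s+1}=\zeta_{s+1}=\zeta_1+\dots+\zeta_s$, completion does not change $W$. By Lemma 3.2, it does not change MPCC-GCQ. ∎

Appending switching variables can thus strengthen GKQ. The next theorem identifies how far this can go.

**Theorem 4.9 (AKQ ⟺ GKQ in Every Abs-Normal Form).** The following are equivalent:

(a) AKQ holds.

(b) MPCC-GCQ holds for every abs-normal form of $(g,h)$.

(c) GKQ for (I-NLP) holds for every abs-normal form of $(g,h)$.

If AKQ fails, then any given form can be extended by $n-1$ switching variables so that MPCC-GCQ fails, and by $n$ switching variables so that GKQ for (I-NLP) fails. For every $n\ge2$, neither number can be lowered.

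*Proof.* AKQ means $T=L$, which is independent of the form and makes every function admissible. Thus (a) implies (b). Since $V\subseteq W$, (b) implies (c).

Suppose that AKQ fails, and choose a unit vector $\bar d\in L\setminus T$. Let $a_1,\dots,a_{n-1}$ be an orthonormal basis of $\bar d^\perp$. There is $M>0$ such that

$$\varphi(d)=M\sum_{j=1}^{n-1}|a_j^Td|-\bar d^Td$$

is nonnegative on $T$. Otherwise, scaling would give $d_k\in T$ with $\bar d^Td_k=1$ and $\sum_j|a_j^Td_k|<1/k$. Then $d_k\to\bar d$, which is impossible because $T$ is closed. As $\varphi(\bar d)=-1$, the function $\varphi$ is not admissible.

Append the $n-1$ switching variables $z_{s+j}=a_j^T(t-\hat t)$. They are active, so $\varphi$ belongs to the new space $W$, and MPCC-GCQ fails. By Theorem 4.8, one further switching variable makes GKQ fail. This proves that (c) implies (a), together with the two upper bounds.

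For sharpness, consider at $\hat t=0$ the single smooth constraint

$$h(t)=t_1^2+\dots+t_{n-1}^2-t_n^2\ge0,$$

which has a form with $s=0$. Here $T=\{d:h(d)\ge0\}$ and $L=\mathbb R^n$, so AKQ fails.

Let $x\ne0$ satisfy $x_n=0$. Then $h(x)>0$, so for every $d$ we have $d\pm rx\in T$ when $r$ is large. Consequently, every function that is affine along all lines with direction $x$ is admissible.

Now take any abs-normal form of $h$ with $k$ switching variables.

- If $k\le n-2$, choose such an $x$ with $J_{\mathcal Z}x=0$. By (2.2), $z'$ and $\zeta$ are constant along these lines. All functions in $W$ are affine along them, so MPCC-GCQ holds, and hence so does GKQ.
- If $k=n-1$, choose such an $x$ in the kernel of the first $k-1$ rows of $J_{\mathcal Z}$. By triangularity, $z'_1,\dots,z'_{k-1}$ are constant along these lines, and $z'_k$ is affine along them. All functions in $V$ are then admissible, so GKQ holds. ∎

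### 4.4 The Complete Set of Relations

A *branch problem* of (I-NLP) is specified by $\tilde\sigma\in\{-1,1\}^s$ with $\tilde\sigma_i=\sigma_i$ for $i\notin\alpha$. It is the smooth NLP obtained by replacing $|z|$ with $\operatorname{diag}(\tilde\sigma)z$ and adding the constraint $\operatorname{diag}(\tilde\sigma)z\ge0$.

We write *branch-ACQ* and *branch-GCQ* if the classical Abadie or Guignard condition holds for all branch problems. By [12, Sections 2–4], these two conditions and the Abadie type condition do not depend on which of the four formulations is used. It is also shown there that branch-ACQ implies AKQ and that branch-GCQ implies MPCC-GCQ.

**Corollary 4.10.** The generally valid implications between the following conditions are exactly those obtained by composing the arrows:

$$\begin{array}{ccccccccc}
\text{branch-ACQ}&\Rightarrow&\text{AKQ}\\
\Downarrow&&\Downarrow\\
\text{branch-GCQ}&\Rightarrow&\text{MPCC-GCQ}&\Rightarrow&\text{GKQ for (E-NLP)}&\Rightarrow&\text{GKQ for (I-NLP)}&\Rightarrow&\text{RGKQ}.
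\end{array}$$

*Proof.* The vertical arrows follow by dualization. The horizontal ones follow from the results just quoted, Theorem 4.3 and Lemma 2.4.

The last three arrows cannot be reversed. This is shown, in order, by Example 4.6(b), Example 4.6(a), and the completion of Example 4.6(a).

It remains to show that AKQ and branch-GCQ are incomparable, since this also makes the four arrows of the square strict. The smooth equation $t_2^2-t_1^2=0$ with $s=0$ satisfies branch-GCQ at the origin, but not AKQ. Conversely, let $n=1$ and $z=t^2$, with no further constraints. Then $T=L=\mathbb R$ at the origin. The branch $z\le0$ has feasible set $\{(0,0)\}$ and linearized cone $\mathbb R\times\{0\}$, so branch-GCQ fails. ∎

With a constant objective, the last example also shows that the equivalence of MPCC-GCQ and branch-GCQ at B-stationary points stated in [15, Lemma 2.2] needs further assumptions.

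## 5 First Order Stationarity

We finally show that the weakest condition in Corollary 4.10 suffices for both stationarity theorems of [12]. Given Lemmas 2.4 and 3.2, the arguments are the classical ones of Gould and Tolle [6] and of Flegel and Kanzow [3].

**Definition 5.1 (B- and M-Stationarity, see [12]).** The point $\hat t$ is *abs-normal-linearized B-stationary* if $(\hat t,\hat z)$ is a KKT point of every branch problem. It is *M-stationary* if there are multipliers such that the gradient of

$$f+\lambda_{\mathcal E}^Tc_{\mathcal E}-\lambda_{\mathcal I}^Tc_{\mathcal I}+\lambda_{\mathcal Z}^T(c_{\mathcal Z}-u+v)-\mu_u^Tu-\mu_v^Tv$$

vanishes at $(\hat t,\hat u,\hat v)$, where the constraint functions have arguments $(t,u+v)$, and

- $\lambda_{\mathcal I}\ge0$ and $\lambda_{\mathcal I}^Th(\hat t)=0$;
- $(\mu_u)_i\hat u_i=(\mu_v)_i\hat v_i=0$ for all $i$;
- for each $i\in\alpha$, the numbers $(\mu_u)_i$ and $(\mu_v)_i$ are both positive or have product zero.

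By [12, Section 5.1], this is equivalent to the abs-normal notion of M-stationarity introduced there.

**Theorem 5.2 (Minimizers and Stationarity Under RGKQ).** RGKQ holds at $\hat t$ if and only if $\hat t$ is abs-normal-linearized B-stationary for every $C^1$ objective for which it is a local minimizer. In this case, $\hat t$ is also M-stationary for every such objective, in every abs-normal form.

*Proof.* The linearized cones of the branch problems have union $\mathcal T^{\rm lin}_{\rm abs}$ [12, Lemma 2.7]. By Farkas' lemma and Lemma 2.4, abs-normal-linearized B-stationarity is therefore equivalent to $\nabla f(\hat t)\in L^*$. A local minimizer satisfies $\nabla f(\hat t)\in T^*$, so RGKQ is sufficient.

Conversely, by [14, Proposition 6.5 and Theorem 6.11], every $p\in T^*$ is the gradient at $\hat t$ of a $C^1$ function that attains its minimum over $F$ at $\hat t$. B-stationarity for this objective gives $p\in L^*$. Hence RGKQ is necessary.

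Now let $\nabla f(\hat t)\in L^*$. In (I-MPCC), replace $f,c_{\mathcal E},c_{\mathcal I},c_{\mathcal Z}$ by their first order Taylor polynomials at the point of interest. This changes neither the MPCC-linearized cone nor the M-stationarity system. Near that point, the new feasible set coincides with $(\hat t,\hat u,\hat v)+\Psi(L)$. The point is therefore a local minimizer of the new MPCC and satisfies MPCC-ACQ for it. Local minimizers of an MPCC that satisfy MPCC-GCQ are M-stationary [3, 10], which proves the last claim. ∎

**Remark 5.3.** The gain over the earlier hypotheses cannot be recovered by choosing a better abs-normal form. In Example 4.6(a) with $f(t)=t_2$, the origin is a minimizer and Theorem 5.2 applies. The function $-h'(d)=|d_1|-d_2$ is not admissible, and it belongs to $W$ in every abs-normal form of $(g,h)$. Thus MPCC-GCQ, AKQ and branch-GCQ fail in every such form.

## 6 Conclusions

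The Guignard type conditions of the four formulations are described by three nested polyhedral cones. The slack reformulation always preserves MPCC-GCQ. The other three converses left open in [12] fail in general, and equality of the corresponding cones is the exact criterion on the kink data for each to hold.

GKQ depends on the abs-normal form. One inactive switching variable raises it to MPCC-GCQ, and requiring it in all forms gives AKQ. For B- and M-stationarity with smooth objectives, the reduced condition $T^*=L^*$ is sufficient, and for B-stationarity it cannot be weakened.
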